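# One Finite Cover Suffices: From Sampled Residuals to Solution Error for Neural PDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural PDE solver is trained on residuals at finitely many points, but it is judged by its distance to the true solution. Mukherjee, Fitzsimmons, Del Rey Fernández, and Liu (2026) showed that, on a compact hypothesis class, the first quantity controls the second. Their result has four forms: convergence under a maximum or summed loss, under the mean squared loss, and under random collocation, together with a generalization bound in terms of the fill distance.

We derive all four from one lemma, whose proof is a single extraction of a finite subcover. The argument needs no equicontinuity of residuals, no quadrature estimate, no uniform law of large numbers, and no subsequences. It also works on disconnected domains and for residuals whose size is only lower semicontinuous.

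## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by making its residual small at a set of collocation points (Raissi, Perdikaris, and Karniadakis 2019). A network can fit these points exactly and still be far from the solution, so any guarantee must restrict the functions that training may return. Mukherjee et al. (2026), cited below as MFDL, proved that compactness in the solution space is enough.

Their proofs pass through the residual on the whole domain. They first show that the residuals of a compact class are equicontinuous. They then recover the full residual norm from the samples, with a different device for each loss. A final subsequence or stability argument converts that norm into solution error. This raises a question: must the residual be recovered everywhere?

It need not be. A function that is not the solution violates the equation at some point. That violation remains visible at nearby points, for all nearby functions. By compactness, finitely many open regions expose every function whose error is at least $\varepsilon$. It remains only to check that the samples visit these regions.

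This paper makes three contributions:

1. We prove a covering lemma that bounds the error directly by the residual at a sample point (Lemma 1).
2. We deduce the three convergence theorems of MFDL by counting samples in finitely many fixed open sets (Theorems 1–3).
3. We deduce their generalization bound from the same lemma, with the same constant and a sampling term that is no larger (Theorem 4).

Our theorems are numbered as in MFDL. The printed statements of their Theorems 3 and 4 omit conditions that their proofs use. We state these conditions, in weaker form, and show in Section 7 that they cannot be dropped.

## 2 Related Works

**Convergence of PINNs.** Sampled and continuous losses have been compared through Hölder regularization (Shin, Darbon, and Karniadakis 2020), quadrature bounds (Mishra and Molinaro 2023), and sampling and inverse inequalities (Ling, Ma, and Sun 2026). These works obtain rates under additional regularity. The setting of MFDL assumes no such regularity and claims no rate.

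**Compactness in Collocation Methods.** Chen et al. (2021, Theorem 1.2) prove convergence of kernel collocation by extracting a subsequence and checking that its limit solves the equation. Their short argument can be adapted to Theorem 1, but they do not address averaged losses or a bound uniform over the class in that theorem. Bacchetta, Ehring, and Haasdonk (2026, Theorem 4.3) extend the result to nonunique solutions, using equicontinuity of the residuals.

**Finite Covers.** The idea of excluding wrong candidates one neighborhood at a time comes from Wald's (1949) proof of consistency of maximum likelihood. We localize in the sample point as well as in the candidate, using product neighborhoods as in the tube lemma (Munkres 2000, §26). Since the residual size is nonnegative, all samples outside the chosen region can then be ignored. These devices are classical; our contribution is their use in place of the steps listed below.

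| Result | Steps in MFDL | Step needed after Lemma 1 |
|---|---|---|
| Theorem 1 | Uniform continuity of the operator, convergence of the full residual, continuity of its norm, subsequence argument | A dense sequence visits each region |
| Theorem 2 | The same steps, with a Riemann-sum estimate | A volume count |
| Theorem 3 | Uniform law of large numbers (net, Hoeffding, Borel–Cantelli), subsequence argument | Chebyshev's inequality |
| Theorem 4 | Compactness of the residual family, its equicontinuity by Arzelà–Ascoli, fill-distance lemma | A fine sampling set visits each region |

In Theorems 1 and 2, both approaches use Arzelà–Ascoli to obtain a compact class from the Lipschitz penalty.

## 3 Problem formulation

Let $X\subseteq\mathbb R^{d_X}$ be nonempty and compact, and let $Y\subseteq\mathbb R^{d_Y}$ be closed. (Closedness is implicit in MFDL, where $C(X,Y)$ is complete.) Each Euclidean space carries a fixed norm $|\cdot|$. Open subsets of $X$ are relatively open. We write $B(z,r)$ for the closed ball in $\mathbb R^{d_X}$ and $\lambda$ for Lebesgue measure.

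The *support* of a Borel measure on $X$ is the set of points all of whose open neighborhoods have positive measure. Its complement is null, because $X$ has a countable base.

### 3.1 Equation and Residual

Unless stated otherwise, the solution space is $\mathcal G=C(X,Y)$ with the uniform norm. An equation is a map $O:\mathcal G\times X\to\mathbb R^d$ together with a norm $\|\cdot\|_{\mathcal O}$ on residual functions. Put
$$
R(f,x)=|O(f,x)|,\qquad E_{\mathcal O}(f)=\|O(f,\cdot)\|_{\mathcal O}.
$$
The equation has the *unique solution* $g$ if $E_{\mathcal O}(f)=0$ holds exactly for $f=g$.

All four proofs in MFDL use joint continuity of $O$. We need only that $R$ is jointly lower semicontinuous, which follows from it.

### 3.2 Training Error

For points $a_1,\dots,a_n\in X$, a set $V\subseteq X$, and $0<p<\infty$, define the fill distance, the number of visits to $V$, and the mean residual:
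$$
\delta_n=\sup_{x\in X}\min_{k\le n}|x-a_k|,\qquad
N_n(V)=\#\{k\le n:a_k\in V\},\qquad
M_{n,p}(f)=\frac1n\sum_{k=1}^nR(f,a_k)^p .
$$

Let $\mathcal F\subseteq\mathcal G$ be a hypothesis class in which each $f$ has an assigned Lipschitz constant $L(f)$. Given $L_{\max}>0$, $x_0\in X$, and $y_0\in Y$, the penalty introduced in MFDL is
$$
P(f)=\max\{0,L(f)-L_{\max}\}+|f(x_0)-y_0|.
$$

**Definition 1** (after MFDL). Training errors $E_{T,n}:\mathcal F\to[0,\infty)$ are *sound* if $f_n\in\mathcal F$ and $E_{T,n}(f_n)\to0$ imply $f_n\to g$ in $\mathcal G$.

## 4 Convergence via a Finite Cover

Everything rests on the following lemma, in which $e$ will be either the solution error or a multiple of the residual error. The results of this section are proved in Appendix A.

**Lemma 1 (Finite cover).** *Let $K$ be a nonempty compact metric space and let $S\subseteq X$ be nonempty. Let $R:K\times X\to[0,\infty)$ be lower semicontinuous and $e:K\to[0,\infty)$ continuous. Suppose that $e(h)=0$ whenever $R(h,\cdot)$ vanishes on $S$.*

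*Then for every $\varepsilon>0$ there are $C>0$ and open sets $V_1,\dots,V_m\subseteq X$, each meeting $S$, such that every $f\in K$ has an index $j$ with*
$$
e(f)<\varepsilon+C\,R(f,x)\qquad\text{for all }x\in V_j. \tag{1}
$$
*If $e(h)\le\sup_{x\in S}R(h,x)$ for all $h\in K$, one can take $C=1$.*

The regions $V_j$ do not depend on the samples. Suppose that $a_1,\dots,a_n$ visit all of them, so that
$$
b_n:=\min_{j\le m}N_n(V_j)/n>0 .
$$
Given $f\in K$, apply (1) at the sample $x\in V_j$ where $R(f,\cdot)$ is smallest. This sample satisfies $N_n(V_j)R(f,x)^p\le nM_{n,p}(f)$. Hence, for all $f\in K$,
$$
e(f)<\varepsilon+C\max_{k\le n}R(f,a_k), \tag{2}
$$
$$
e(f)<\varepsilon+C\bigl(M_{n,p}(f)/b_n\bigr)^{1/p}. \tag{3}
$$
So a maximum loss needs one sample in each region, and an averaged loss needs a positive fraction of the samples in each region.

**Theorem 1 (Maximum and summed losses).** *Let $R$ be lower semicontinuous on $\mathcal G\times X$, let $\|\cdot\|_{\mathcal O}$ be the uniform norm, and let $O$ have the unique solution $g$. If $(a_k)$ is dense in $X$, then the training errors*
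$$
\max_{k\le n}R(f,a_k)+P(f)\qquad\text{and}\qquad\sum_{k=1}^nR(f,a_k)^p+P(f)\quad(0<p<\infty)
$$
*are sound.*

**Theorem 2 (Mean squared loss).** *Let $R$ be lower semicontinuous on $\mathcal G\times X$, let $\|\cdot\|_{\mathcal O}$ be the $L^2(X,\lambda)$ norm, and let $O$ have the unique solution $g$. If $(a_k)$ satisfies*
$$
D:=\sup_n\,n\,\lambda\bigl(B(a_1,\delta_n)\bigr)<\infty,
$$
*then the training errors $M_{n,2}(f)+P(f)$ are sound.*

Unlike the versions in MFDL, neither theorem requires $X$ to be connected.

## 5 Convergence Under Random Sampling

With random samples, (3) still holds for all $f\in K$ at once whenever $b_n>0$. It therefore applies to a network trained on those same samples, and the only quantity left to estimate is $b_n$.

**Theorem 3 (Random collocation).** *Let $\mathcal G$ be any metric space and $K\subseteq\mathcal G$ compact, with $R$ lower semicontinuous on $K\times X$ and $E_{\mathcal O}$ continuous on $K$. Let $a_1,a_2,\dots$ be i.i.d. with Borel law $\mu$ on $X$, and let $0<p<\infty$. Assume either that*

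*(i) $\mu$ has support $X$, or that*

*(ii) $E_{\mathcal O}(f)=\bigl(\int_XR(f,x)^p\,d\mu(x)\bigr)^{1/p}$.*

*Let $f_n$ be random elements of $K$, possibly depending on the samples. If $M_{n,p}(f_n)\to0$ in probability, then $E_{\mathcal O}(f_n)\to0$ in probability. If moreover $O$ has the unique solution $g$, then $f_n\to g$ in probability. For deterministic $f_n$, both conclusions are ordinary limits.*

Case (i) is the version in the main text of MFDL, and case (ii) is the version in their appendix. The latter assumes that $O$ is continuous on $K\times X$, which makes $E_{\mathcal O}$ continuous by bounded convergence. For sample-dependent $f_n$, convergence in probability is also what their argument yields. Our proof is in Appendix B.

## 6 Error Estimates

The case $C=1$ of Lemma 1 gives the generalization bound.

**Theorem 4 (Generalization bound).** *Let $K\subseteq C(X,Y)$ be nonempty and compact, with $R$ lower semicontinuous on $K\times X$ and $E_{\mathcal O}$ continuous on $K$. Let $g$ be the solution, and suppose that there are $C_0,\kappa>0$ such that*
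$$
\|f-g\|_\infty\le C_0E_{\mathcal O}(f),\qquad E_{\mathcal O}(f)\le\kappa\sup_{x\in X}R(f,x)\qquad(f\in K).
$$
*Then there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(r)\to0$ as $r\to0$, such that*
$$
|f(x)-f(y)|\le\omega(|x-y|), \tag{4}
$$
$$
\|f-g\|_\infty\le\kappa C_0\Bigl(\max_{k\le n}|O(f,a_k)|+\omega(\delta_n)\Bigr) \tag{5}
$$
*for all $f\in K$, all $x,y\in X$, and all sampling sets $\{a_1,\dots,a_n\}\subseteq X$. Once the equation and $\kappa$ are fixed, $\omega$ depends only on $K$.*

The proof is in Appendix C.

**Remark 1 (Comparison with MFDL).** Continuity of $E_{\mathcal O}$ is a standing assumption in MFDL. Their proof treats the uniform residual norm, for which $\kappa=1$ and (5) has their constant $C_0$. Theorem 4 also covers $L^p$ residual norms for a finite measure.

Their proof bounds the sampling term by a common modulus of continuity $\rho$ of the residuals. We prove (5) with $\omega$ replaced by the function $\eta\le\omega$ defined in (7), which does not involve $g$. Since $\sup_xR(f,x)\le\max_kR(f,a_k)+\rho(\delta_n)$, we have $\eta\le\rho$. Any explicit bound on their sampling term therefore applies to ours.

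## 7 Examples

As printed, Theorem 4 of MFDL lets $\omega$ depend on the class alone, assumes no regularity of $O$ in $x$, and allows any residual norm. Their proof restricts all three points, and the following examples show that each needs some restriction. Throughout, $X=[0,1]$, $Y=\mathbb R$, and the sampling set is $\{1/n,2/n,\dots,1\}$, so that $\delta_n=1/n$. In both examples $E_{\mathcal O}(f)=\|f\|_\infty$, so $g=0$ and $C_0=1$.

**Example 1 (Dependence on the operator, and regularity).** Let $K$ consist of the constants $0$ and $1$. Let $O(f,x)=\|f\|_\infty\,w(x)$, where $\sup|w|=1$, and use the uniform residual norm. If $w$ vanishes at the samples, a bound of the form (5) with constant $C$ requires $1\le C\omega(1/n)$, which fails for large $n$.

The choices $w(x)=\sin(\pi nx)$ show that no pair $(C,\omega)$ serves all continuous operators. The choice $w=\mathbf 1_{\{0\}}$ gives a single operator, with $R$ not lower semicontinuous, for which no pair works. This operator also violates the conclusion of Theorem 3(i), with $\mu=\lambda$ and $f_n=1$.

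**Example 2 (Stronger residual norms).** Let $O(f,x)=\int_0^xf(t)\,dt$ and $\|u\|_{\mathcal O}=\max\{\|u\|_\infty,\|u'\|_\infty\}$. The functions $h_\ell(x)=\ell^{-1}\cos(\ell x)$, $\ell=1,2,\dots$, together with $0$ form a compact set, and $R(h_\ell,\cdot)\le\ell^{-2}$. Letting $n\to\infty$ in a bound of the form (5) gives $\ell^{-1}\le C\ell^{-2}$ for every $\ell$, which is impossible.

## 8 Conclusions

On a compact class and at a given tolerance, finitely many open regions detect every inaccurate function. The guarantees of MFDL correspond to four ways of placing samples in those regions: density, a volume bound, independent sampling, and small fill distance. The argument does not supply rates. As in MFDL, numerical certificates still require stability constants and residual bounds for the equation at hand.

## Appendix A: Proofs of the Deterministic Convergence Results

**Proof of Lemma 1.** For each $h\in K$, choose $x_h\in S$ and $C_h>0$ with
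$$
e(h)<\varepsilon+C_hR(h,x_h).
$$
If $R(h,\cdot)$ vanishes on $S$, then $e(h)=0$ and any choice works. Otherwise, take $x_h$ with $R(h,x_h)>0$ and take $C_h$ large. Under the lemma's last hypothesis, the definition of the supremum allows $C_h=1$.

The function $(f,x)\mapsto\varepsilon+C_hR(f,x)-e(f)$ is lower semicontinuous and positive at $(h,x_h)$. It is therefore positive on a product $U_h\times V_h$ of open neighborhoods of $h$ and $x_h$. Finitely many of the $U_h$ cover $K$. Take the corresponding $V_h$, and let $C$ be the largest of the corresponding $C_h$. ∎

**The compact class in Theorems 1 and 2.** By the Arzelà–Ascoli theorem, a closed, uniformly bounded, equicontinuous subset of $C(X,\mathbb R^{d_Y})$ is compact (Munkres 2000, §45). The set
$$
K=\{f\in C(X,Y):\ f\text{ is }(L_{\max}+1)\text{-Lipschitz and }|f(x_0)-y_0|\le1\} \tag{6}
$$
is closed and equicontinuous, and its members satisfy $|f(x)-y_0|\le1+(L_{\max}+1)\operatorname{diam}X$. Hence it is compact.

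In the next two proofs, $(f_n)$ is a sequence whose training errors tend to zero. For large $n$ we have $P(f_n)\le1$, so $f_n$ lies in the set $K$ of (6). We take $e(f)=\|f-g\|_\infty$ and fix $\varepsilon>0$. It suffices to show that $\limsup_n e(f_n)\le\varepsilon$.

**Proof of Theorem 1.** By uniqueness, Lemma 1 applies with $S=X$. By density, $a_1,\dots,a_n$ visit every $V_j$ once $n$ is large. Either training error forces $\max_{k\le n}R(f_n,a_k)\to0$, so (2) gives $\limsup_n e(f_n)\le\varepsilon$. ∎

**Proof of Theorem 2.** If $\lambda(X)=0$, every function is a solution, so $\mathcal G=\{g\}$ and we are done. Otherwise, let $S\ne\emptyset$ be the support of $\lambda|_X$. A residual that vanishes on $S$ has zero $L^2$ norm, so Lemma 1 applies by uniqueness.

Choose $z_j\in V_j\cap S$ and $r>0$ with $X\cap B(z_j,2r)\subseteq V_j$ for all $j$. Since $D<\infty$, we have $\delta_n\le r$ for large $n$. Each point of $X\cap B(z_j,r)$ is within $\delta_n$ of a sample, and that sample then lies in $V_j$. Comparing volumes,
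$$
0<\lambda\bigl(X\cap B(z_j,r)\bigr)\le N_n(V_j)\,\lambda\bigl(B(a_1,\delta_n)\bigr)\le D\,N_n(V_j)/n .
$$
Thus $\liminf_n b_n>0$. As $M_{n,2}(f_n)\to0$, (3) gives $\limsup_n e(f_n)\le\varepsilon$. ∎

## Appendix B: Proof of Convergence Under Random Sampling

**Proof of Theorem 3.** Let $S$ be the support of $\mu$. In both cases (i) and (ii), $E_{\mathcal O}(h)=0$ whenever $R(h,\cdot)$ vanishes on $S$. So Lemma 1 applies to $e=E_{\mathcal O}$. Under uniqueness it also applies to $e=\operatorname{dist}(\cdot,g)$.

Fix either choice of $e$ and any $\varepsilon>0$, and put $b=\frac12\min_j\mu(V_j)>0$. Each $N_n(V_j)/n$ has mean at least $2b$ and variance at most $1/(4n)$. Chebyshev's inequality gives $\mathbb P(b_n<b)\le m/(4nb^2)$. Using (3) on the event $b_n\ge b$, we obtain
$$
\mathbb P\bigl(e(f_n)>2\varepsilon\bigr)\le\frac{m}{4nb^2}+\mathbb P\bigl(M_{n,p}(f_n)>b(\varepsilon/C)^p\bigr)\longrightarrow0 .
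$$
Hence $e(f_n)\to0$ in probability. For a deterministic sequence this is ordinary convergence. ∎

## Appendix C: Proof of the Generalization Bound

**Proof of Theorem 4.** Put $e=E_{\mathcal O}/\kappa$ and
$$
\eta(r)=\sup\Bigl(\{0\}\cup\bigl\{e(f)-\max_{k\le n}R(f,a_k):\ f\in K,\ n\ge1,\ a_1,\dots,a_n\in X,\ \delta_n\le r\bigr\}\Bigr). \tag{7}
$$
This function is nondecreasing and bounded by $\max_Ke$. By stability, (5) holds for any $\omega\ge\eta$.

To see that $\eta(r)\to0$, fix $\varepsilon>0$ and apply Lemma 1 with $S=X$ and $C=1$. Choose $z_j\in V_j$ and $r>0$ with $X\cap B(z_j,r)\subseteq V_j$ for all $j$. Every sampling set with $\delta_n\le r$ visits each $V_j$, so (2) gives $\eta(r)\le\varepsilon$.

For (4), the evaluation map $(f,x)\mapsto f(x)$ is continuous on the compact space $K\times X$, hence bounded and uniformly continuous. Therefore
$$
\sigma(r)=\sup\{|f(x)-f(y)|:\ f\in K,\ x,y\in X,\ |x-y|\le r\}
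$$
is finite, nondecreasing, and tends to $0$ with $r$. Take $\omega=\max\{\eta,\sigma\}$. ∎
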